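# Limits of weighted parallel SGD when the workloads depend on the data

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted parallel SGD (WP-SGD), due to Cheng, Li and Zhang, runs stochastic gradient descent on $k$ nodes and combines the final models once. A node with delay $T_i$ gets weight proportional to $r^{T_i}$, where $r$ is the contracting map rate. The existing analysis treats the delays as constants, but a delay can depend on the samples that the node has processed. We determine how far WP-SGD can be improved in this setting by any aggregation rule, linear or not.

For regularized linear losses, its weights are asymptotically minimax for every workload profile, including the leading constant. A matrix version is minimax for quadratic losses with known Hessian. For linear losses with Gaussian noise, consistent aggregation is possible up to a delay of $\log k/\log(1/r)$ and impossible at any larger multiple of it. When the curvature is unknown, we construct two ridge regression problems with different minimizers whose nodes send identically distributed reports. The resulting error floor holds for every $k$, and for moderate delays WP-SGD matches it on general smooth strongly convex losses.

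## 1. Introduction

Training a regularized model means minimizing an expected loss

$$c(w)=E\,c^z(w),\qquad c^z(w)=\frac{\lambda}{2}\|w\|^2+L^z(w),\tag{1}$$

where $z$ is a random sample, $w\in\mathbb R^d$, and $L^z$ is convex with a $\beta$-Lipschitz gradient. Stochastic gradient descent (SGD) draws independent samples $z_1,z_2,\dots$ and iterates

$$w_n=w_{n-1}-\eta\nabla c^{z_n}(w_{n-1}).\tag{2}$$

For small $\eta$, each step contracts distances by the factor $r=1-\eta\lambda$. The iterates approach a stationary distribution, with mean $\mu$ and variance $s^2$. SimuParallel SGD [2] averages $k$ runs of equal length, which reduces the variance to $s^2/k$.

Cheng, Li and Zhang [1] extended this method to runs of unequal length. Their method is shown as Algorithm 1.

> **Algorithm 1: WP-SGD [1]**
>
> 1. Each node $i$ starts from $0$ and performs $N_i\le t$ steps of (2) on its own samples.
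> 2. It reports its workload $N_i$ and its model $w_{i,N_i}$. Its delay is $T_i=t-N_i$.
> 3. The server returns $v=\sum_i r^{T_i}w_{i,N_i}\big/\sum_i r^{T_i}$.

They bound the bias and variance of $v$ around $\mu$. Their bound improves on the one for the fastest node when $2\sum_i r^{T_i}>k+\sqrt k$, which permits delays of order $1/(\eta\lambda)$. For curved losses they suggest replacing $r$ by a fitted rate.

If the delays are constants, these weights are easy to improve. Once every node has forgotten its starting point, plain averaging has error $s^2/k$, and unequal weights do worse. However, a delay is an outcome of the run. The cost of a step can depend on the number of nonzero features in the sample, or on whether the sample violates the current margin. The workload of a node is then correlated with its model, and plain averaging has a bias that more nodes do not remove.

In this paper, we let $N_i$ be an arbitrary stopping time of node $i$, and we compare WP-SGD with all functions of the reports. Write $M$ for the maximum delay. Our contributions are as follows.

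1. **The weights are optimal.** For quadratic losses with known Hessian and Gaussian noise, we find the exact asymptotic minimax error for every workload profile (Theorem 1). For linear $L^z$ it is attained by the weights of WP-SGD, after a rescaling that removes the effect of the starting point.

2. **The tolerable delay has a sharp threshold.** Let $L^z$ be linear with Gaussian noise, and let $r^{-M}=k^{\gamma+o(1)}$. For $\gamma<1$ the steady-state minimax error is
$$(1+o(1))\,\frac{s^2}{k}\cosh^2\Big(\frac M2\log\frac1r\Big),$$
and WP-SGD attains it (Theorem 2). For $\gamma>1$ no rule is consistent. We determine the remaining error up to a factor $r^2$, using a nonlinear version of WP-SGD (Theorem 3).

3. **Unknown curvature creates an error floor.** We give two problems that no number of nodes can distinguish (Theorem 4). For $\eta\lambda M\le 1/2$ and $\eta\beta M\le1$, the steady-state minimax error over all losses (1) is of order
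$$s^2\Big(\frac1k+(\eta\beta M)^2\Big),$$
and WP-SGD again attains it (Theorem 5). Linear speedup therefore requires $M=O(1/(\eta\beta\sqrt k))$, a tolerance that shrinks as the cluster grows.

Section 2 reviews earlier work. Section 3 treats known curvature and Section 4 unknown curvature. Section 5 evaluates the constants in examples. The proofs are in the Appendix.

## 2. Related work

Following [1], we separate bucket SGD algorithms, which average models, from delay SGD algorithms, which apply stale gradients.

Bucket SGD was analyzed by Zinkevich et al. [2]. Spiridonoff et al. [3] give conditions under which one averaging step yields linear speedup. Shamir et al. [4] and Glasgow et al. [5] prove lower bounds for averaging that come from the bias of a local model trained on a fixed number of samples. Recent work chooses weights for unequal local horizons [6] and determines when sample-size weights are order-optimal [7]. The bias that we study has a different source. It occurs even when every iterate at a fixed step is unbiased, and our lower bounds cover all aggregation rules.

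For delay SGD, Alistarh et al. [8] allow an adaptive scheduler, and Dahan et al. [9] allow data-dependent delays. In these settings the gradients are communicated throughout the run, whereas our server sees each node once.

The closest work is in simulation and statistics. Glynn and Heidelberger [10] study the bias caused by a time budget in independent replications. Murray et al. [11] show that a Markov chain interrupted at a deadline is length-biased, and they remove the bias by running an extra chain on each processor. We ask what the server can achieve without changing the nodes. Aue et al. [12] treat Gauss–Markov processes with dropout triggered by observed values, while our stopping decisions may use the unobserved path.

Ma et al. [13] find minimax rates for a mean when data are missing not at random. They obtain a logarithmic rate for Gaussian data and an error floor under finite variance, and the two bounds in Theorem 4 have the same form. In their model a rejected observation disappears. In ours every node reports, so selection at one step leaves a trace in later reports. WP-SGD uses this trace, and a lower bound has to hide it.

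We use several classical tools: the filling scheme [14], least favorable submodels [15], the van Trees inequality [16], reflection coupling [17], martingales for square-root boundaries [18], and autoregressions with Laplace marginals [19]. We know of no earlier minimax result for aggregating SGD runs with data-dependent lengths.

## 3. Proof and analysis

### 3.1 Notation and definitions

Throughout, $\lambda>0$ and $\eta(\lambda+\beta)<1$.

**Definition 1** (problem classes). A problem is a distribution of losses (1) with $E\|\nabla L^z(0)\|^2<\infty$. Each step of (2) is an $r$-contraction. As in [2], there is therefore a unique stationary distribution $D^*$, and it has finite variance. Its mean $\mu$ is our target. For quadratic losses, $\mu$ is the minimizer of $c$.

The class $\mathcal C(\beta,s)$ contains all problems, in a given dimension, with $E_{D^*}\|w-\mu\|^2\le s^2$. The class $\mathcal G(s)$ contains the scalar problems with $L^z(w)=-zw$, Gaussian $z$, and $D^*=\mathcal N(\mu,s^2)$, for $\mu\in\mathbb R$. Scalar problems embed in every dimension, so $\mathcal G(s)\subset\mathcal C(0,s)$.

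**Definition 2** (rules). A stopping rule decides at each step whether a node stops, using its history and private randomness independent of the samples. One example is finishing the update in progress at a deadline. Nodes are independent and may have different stopping rules, which the server does not know. An aggregation rule is any measurable function $v$ of the $k$ reports $(N_i,w_{i,N_i})$.

**Definition 3** (steady state). In the steady state, we count steps from the earliest moment at which a node may stop, and we assume $w_{i,0}\sim D^*$. Thus $0\le N_i\le M$ and $T_i=M-N_i$. The minimax error of a class $\mathcal C$ is

$$\mathcal R(\mathcal C)=\inf_v\ \sup\ E\|v-\mu\|^2,$$

where the supremum is over problems in $\mathcal C$ and over stopping rules.

| Notation | Definition |
|---|---|
| $u_n$, $R$ | $r^{-n}$ and $r^{-M}$ |
| $\phi$, $\Phi$ | standard normal density and distribution function |
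| $\lVert x\rVert_\Gamma^2$ | $x^\top\Gamma x$, for $\Gamma\succ0$ |
| $\nu^-$, $\lVert\nu\rVert_1$ | negative part and total absolute mass of a signed measure |
| $\mathrm{hel}^2(P,Q)$ | $\int(\sqrt{dP}-\sqrt{dQ})^2$ |

*Table 1: Notation.*

Our steady-state lower bounds also apply to runs started at $0$, in the limit $t\to\infty$. In each hard family $\mu$ lies in a bounded interval, onto which $v$ may be projected, and the law of $w_{t-M}$ tends to $D^*$ in total variation. Truncating the noise symmetrically at a high level changes the law of the reports arbitrarily little. It also makes the gradients bounded along the run, as assumed in [1].

### 3.2 Introduction to the theory of stopped SGD

If $L^z$ is linear, then $w_{n+1}-\mu=r(w_n-\mu)+\xi_{n+1}$ with independent centered noise. So $r^{-n}(w_n-\mu)$ is a martingale. In the steady state, every stopping rule satisfies

$$E\big[r^{-N}(w_N-\mu)\big]=0.\tag{3}$$

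Up to scale, only the weights of WP-SGD have this property. To see this, take a problem in $\mathcal G(s)$, and stop at step $0$ if $w_0>\mu$ and at step $n$ otherwise. Weights $a_0,\dots,a_M$ then give

$$E[a_N(w_N-\mu)]=(a_0-a_nr^n)\,s/\sqrt{2\pi}.$$

In particular, plain averaging can have bias $(1-r^M)s/\sqrt{2\pi}$ for every $k$.

To handle nonlinear rules, we prove a converse: to first order, (3) is the only restriction on how stopping can shift the reports. Lemma 1 is a quantitative form of the filling scheme [14].

**Lemma 1.** Let $(w_n)_{n\in J}$, $J=\{n_0,\dots,t\}$, be a Markov chain with kernel $\mathcal K$ and marginal laws $D_n$. Let $(\alpha_n)_{n\in J}$ be nonnegative measures whose masses sum to one, and put
$$\nu_n=D_n-\sum_{j\le n}\alpha_j\mathcal K^{n-j}.$$
There is a stopping rule with values in $J$ for which $P_n=P(N=n,\ w_N\in\cdot)$ satisfies
$$\sum_{n<t}\|P_n-\alpha_n\|_1+\|P_t-\alpha_t-\nu_t\|_1\le2\sum_{n<t}\|\nu_n^-\|_1 .$$

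We apply it to the quadratic problems

$$c^z(w)=\tfrac12w^\top Hw-z^\top w,\qquad z\sim\mathcal N(H\mu,\Omega),\qquad A=I-\eta H,\tag{4}$$

where $\lambda I\preceq H\preceq(\lambda+\beta)I$ and $\Omega\succ0$. These include $\mathcal G(s)$.

**Lemma 2.** Run SGD on (4), and suppose $w_n\sim\mathcal N(m_n,\Sigma_n)$ with $\Sigma_n\succ0$ for $n\in J$. Let $p$ be a distribution on $J$ with $p_t>0$. Let the vectors $e_n$ satisfy $\sum_np_nA^{-n}e_n=0$, and put $\theta_{j,n}=\Sigma_n^{-1/2}A^{n-j}e_j$ for $j\le n$. Suppose that, for some $0<\varepsilon\le1/2$,
$$\|\theta_{j,n}\|\le\varepsilon\quad(j\le n),\qquad \sum_{j\le n}p_j\|\theta_{j,n}\|\le\varepsilon\sum_{j>n}p_j\quad(n<t).$$
Let $Q$ be the law under which $N\sim p$ and the model, given $N=n$, is $\mathcal N(m_n+e_n,\Sigma_n)$. Then some stopping rule has a report law $P$ with
$$|P(N=n)-p_n|\le C|J|e^{-c_1/\varepsilon^2},\qquad 
\mathrm{hel}^2(P,Q)\le C|J|e^{-c_1/\varepsilon^2}+\frac C{p_t}\Big(\sum_jp_j\|\theta_{j,t}\|^2\Big)^2.$$
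The positive constants $C,c_1$ depend only on $d$.

Lemma 3 converts such an approximation into a lower bound.

**Lemma 3.** Let $Q_\mu$ be the law under which $N\sim p$ and the model, given $N=n$, is $\mathcal N(B_n\mu,\Sigma_n)$. Put $F=\sum_np_nB_n^\top\Sigma_n^{-1}B_n$. Suppose $\mathrm{hel}^2(P_\mu,Q_\mu)\le\delta$ for all $\mu\in[-b,b]^d$. Then every estimator based on $k$ independent draws from $P_\mu$ satisfies
$$\sup_{\mu\in[-b,b]^d} E\|v-\mu\|_\Gamma^2\ge\operatorname{tr}\big[\Gamma(kF+\pi^2b^{-2}I)^{-1}\big]-4d\|\Gamma\|b^2\sqrt{k\delta}.$$

### 3.3 Analysis of WP-SGD for a given workload profile

In this subsection the nodes solve (4) from $w_0=0$, as in Algorithm 1. Then
$$m_n=(I-A^n)\mu,\qquad \Sigma_n=\eta^2\sum_{j=0}^{n-1}A^j\Omega A^j.$$
Let $p$ be a distribution on $\{1,\dots,t\}$ with $p_t>0$. The cluster has *profile* $p$ if $1\le N_i\le t$ and $|\sum_iP(N_i=n)-kp_n|\le1$ for every $n$. Define
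$$U=\sum_np_n(A^{-n}-I),\qquad W=\sum_np_nA^{-n}\Sigma_nA^{-n},\qquad V=U^{-1}WU^{-1}.$$

**Theorem 1.** Fix $H,\Omega,t,p$ and $\Gamma$, all known to the server. Then
$$\lim_{k\to\infty}k\,\inf_v\sup E\|v-\mu\|_\Gamma^2=\operatorname{tr}(\Gamma V),$$
where the supremum is over $\mu\in\mathbb R^d$ and stopping rules with profile $p$. The limit is attained by
$$v=\Big(\sum_i(A^{T_i}-A^t)\Big)^{-1}\sum_iA^{T_i}w_{i,N_i}.\tag{5}$$

The choice $\Gamma=H/2$ measures the excess objective value. For linear $L^z$ we have $A=rI$, and (5) is the output of WP-SGD divided by $1-kr^t/\sum_ir^{T_i}$. With $T=t-N$ and $N\sim p$, the constant becomes

$$\operatorname{tr}V=s^2\,\frac{E\,r^{2T}-r^{2t}}{(E\,r^T-r^t)^2}.\tag{6}$$

For a fixed delay distribution and $t\to\infty$, the divisor tends to one and (6) tends to $s^2E\,r^{2T}/(E\,r^T)^2$. Lemma 3 of [1] has the delay factor $1/(E\,r^T)^2$. Thus the only possible gain in that factor comes from undoing the estimate $r^{2T}\le1$.

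The lower bound needs little dependence on the data. Its stopping rules ignore the data when $\mu=0$, and it uses only $\|\mu\|=O(k^{-1/2})$.

### 3.4 Analysis and redesign: the largest tolerable delay

We now work in the steady state and assume only that the delays are at most $M$. Fix $r$ and $s$. Let $k\to\infty$, with $M=M_k\ge1$ such that

$$\frac{\log R}{\log k}\to\gamma\in[0,\infty),\qquad R=r^{-M}.\tag{7}$$

**Theorem 2.** If $\gamma<1$, then both $\mathcal R(\mathcal G(s))$ and $\mathcal R(\mathcal C(0,s))$ equal
$$(1+o(1))\,\frac{s^2}{k}\cdot\frac{(1+R)^2}{4R}.$$
WP-SGD attains this value.

For $\gamma>1$, let $a_\gamma$ be the unique positive root $a$ of

$$\int_0^\infty\big(1-e^{ax-x^2/2}\big)\,x^{-1-1/\gamma}\,dx=0.\tag{8}$$

**Theorem 3.** If $\gamma>1$, then
$$r^2a_\gamma^2s^2\le\liminf_k\mathcal R(\mathcal G(s))\le\limsup_k\mathcal R(\mathcal G(s))\le a_\gamma^2s^2 .$$
Moreover, under (7), $\mathcal R(\mathcal G(s))\to0$ if and only if $\gamma\le1$.

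The upper bound uses Algorithm 2, with $a$ slightly above $a_\gamma$. We write it in units where $s=1$.

> **Algorithm 2: nonlinear WP-SGD with parameter $a>0$**
>
> 1. Put $f_0(x)=\operatorname{sgn}x$.
> 2. For $0\le T<M$ and $\xi\sim\mathcal N(0,1)$, put
> $f_{T+1}(x)=E f_T\big(rx+(1-r)a\operatorname{sgn}x+\sqrt{1-r^2}\,\xi\big)$.
> 3. Return $v=\sup\{b:\ \sum_if_{T_i}(w_{i,N_i}-b)>0\}$.

Taking $f_0(x)=x$ and $a=0$ instead would give $f_T(x)=r^Tx$, which is WP-SGD.

## 4. Infeasibility of linear speedup when the contracting map rate is unknown

The rules in Section 3 use the true contracting map rate. For a curved loss, this rate depends on the data distribution. One might hope to estimate it from the reports of many nodes. The following example rules this out in the steady state.

**Theorem 4.** Let $0<r_1<r_2<r$, $M\ge1$, and $\Delta=r_2^M-r_1^M$. There are two scalar ridge regression problems, each with a stopping rule taking values in $\{0,M\}$, such that:

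1. their contracting map rates are $r_1$ and $r_2$, and both have stationary variance $s^2$;
2. their minimizers differ by $s\Delta/\sqrt{50}$;
3. the report $(N,w_N)$ has exactly the same law in both.

Hence, for every $k$, every aggregation rule has mean squared error at least $s^2\Delta^2/200$ on one of them. If the labels must be Gaussian, a pair of problems with property 1 still forces error at least
$$\frac{s^2\Delta^2}{200\,\big(2+\sqrt{2\log 2k}\big)^2}.$$

A fitted rate must therefore come from other information, and its $M$th power must be accurate to $O(k^{-1/2})$ for linear speedup. If a fixed uncertainty remains, even Gaussian noise allows a speedup of only $O(\log k)$.

The example is extremal up to a constant, even among nonquadratic losses.

**Theorem 5.** There is an absolute constant $c_0>0$ such that, in every dimension and for all $k,M\ge1$ with $\eta\lambda M\le1/2$,
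$$c_0s^2\Big(\frac1k+\min\{1,\eta\beta M\}^2\Big)\le\mathcal R(\mathcal C(\beta,s))\le4s^2\Big(\frac1{\sqrt k}+2\eta\beta M\Big)^2 .$$
WP-SGD with $r=1-\eta\lambda$ satisfies the upper bound.

Suppose that $k\ge5$ and $1/(\eta\beta)\le M\le1/(4\eta\lambda)$. The condition $2\sum_ir^{T_i}>k+\sqrt k$ of [1] then always holds. Yet by Theorem 5, no rule improves the worst-case error $s^2$ of a single fixed-length run by more than a constant factor. The variance reduction proved in [1] for constant delays therefore cannot be extended to data-dependent delays in this range, whatever the aggregation rule.

## 5. Numerical examples

The numbers in this section are evaluations of formulas; we ran no simulations.

The experiments in [1] use $r=0.99999$ and up to $t=800{,}000$ steps, with slow nodes performing $t/5$ steps. Table 2 shows the limit of $k/s^2$ times the minimax error, for a scalar linear Gaussian problem with these parameters. For constant delays it is the inverse Fisher information $1/E[(1-r^N)/(1+r^N)]$. For data-dependent delays it is given by (6).

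| Share of fast nodes | Constant delays | Data-dependent delays | Fast nodes only, constant delays |
|---|---|---|---|
| 0.8, as in [1] | 1.07 | 1.25 | 1.25 |
| 0.1 | 1.43 | 9.77 | 10 |

*Table 2: Asymptotic error constants.*

In both cases, data-dependent delays remove almost all of the variance reduction that the slow nodes would provide.

For Theorem 3, expanding (8) in powers of $a$ gives $a_2\approx0.765$. When $r$ is close to one, twice the critical delay therefore leaves an error of about $0.585\,s^2$.

## 6. Conclusion

The exponential weights of WP-SGD are the ones that remain valid under optional stopping. With data-dependent workloads, they are optimal to leading order for linear losses below the critical delay. They are optimal up to a constant for smooth losses with moderate delays. Longer delays and unknown curvature each cause an error that no aggregation rule removes.

Our lower bounds concern servers that see only final models and workloads. If every node is certain to reach a step fixed in advance, it can escape them by sending that iterate. This discards the later work and returns to SimuParallel SGD at the pace of the slowest node. The sharp constants are asymptotic in $k$ with $r$ fixed. We have not closed the factor $r^2$ in Theorem 3, or found the exact order in Theorem 5 for large $\eta\beta M$.

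## Appendix

In the proofs, each chain continues after its node has stopped, so all iterates are defined.

We use the following two-point bound. Suppose two problems have means $2a$ apart, and their single-node report laws are at total variation distance at most $\delta$. Then every rule has error at least

$$a^2(1-k\delta)\tag{9}$$

on one of them. Indeed, the two joint laws share mass at least $1-k\delta$, and the average of the two squared errors is always at least $a^2$.

### Proof of Lemma 1

Let $\rho_n=P(N\ge n,\ w_n\in\cdot)$. At step $n<t$, stop with probability $\frac{d(\rho_n\wedge\alpha_n)}{d\rho_n}(w_n)$. At step $t$, always stop. Then $P_n=\rho_n\wedge\alpha_n$ for $n<t$, and $P_t=\rho_t$.

We claim that $\rho_n\ge\alpha_n+\nu_n$. This is an equality at $n_0$. If it holds at $n$, then
$$\rho_{n+1}=(\rho_n-\alpha_n)^+\mathcal K\ge\nu_n\mathcal K=\alpha_{n+1}+\nu_{n+1}.$$
For $n<t$, it follows that $0\le\alpha_n-P_n=(\rho_n-\alpha_n)^-\le\nu_n^-$. The measure $P_t-\alpha_t-\nu_t$ is nonnegative. Since $\nu_t$ has mass zero, its mass is $\sum_{n<t}\|\alpha_n-P_n\|_1$. ∎

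### Proof of Lemma 2

Apply Lemma 1 with $\alpha_n=p_n\mathcal N(m_n+e_n,\Sigma_n)$. Translating $w_j$ by $e_j$ translates $w_n$ by $A^{n-j}e_j$, so
$$\alpha_j\mathcal K^{n-j}=p_j\mathcal N(m_n+A^{n-j}e_j,\Sigma_n).$$
Put $y=\Sigma_n^{-1/2}(w-m_n)$ and $\mathcal E_\theta(y)=e^{\theta\cdot y-\|\theta\|^2/2}$. The density of $\nu_n$ with respect to $D_n$ is
$$S_n(y)=\sum_{j>n}p_j-\sum_{j\le n}p_j\big(\mathcal E_{\theta_{j,n}}(y)-1\big).$$

If $\|\theta\|\le\varepsilon$ and $\|y\|\le1/(4\varepsilon)$, the exponent in $\mathcal E_\theta(y)$ has absolute value at most $\|\theta\|/(2\varepsilon)\le1/2$. Hence $|\mathcal E_\theta(y)-1|\le\|\theta\|/\varepsilon$. By hypothesis, $S_n\ge0$ on this ball for $n<t$. With $Y\sim\mathcal N(0,I)$, we obtain
$$\|\nu_n^-\|_1\le\sum_{j\le n}p_j\,P\big(\|Y+\theta_{j,n}\|>1/(4\varepsilon)\big)\le Ce^{-c_1/\varepsilon^2}.$$
Lemma 1 now gives the bound on $|P(N=n)-p_n|$.

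At the last step, $\sum_jp_j\theta_{j,t}=\Sigma_t^{-1/2}A^t\sum_jp_jA^{-j}e_j=0$. Therefore
$$S_t(y)=-\sum_jp_j\big(\mathcal E_{\theta_{j,t}}(y)-1-\theta_{j,t}\cdot y\big).$$
The inequality $|e^x-1-x|\le x^2e^{|x|}$ shows that the $j$th bracket has $L^4$ norm at most $C\|\theta_{j,t}\|^2$ under the law of $Y$. Also $1/\mathcal E_{\theta_{t,t}}(Y)$ has bounded $L^2$ norm. By Cauchy–Schwarz,
$$E\,\frac{S_t(Y)^2}{p_t\mathcal E_{\theta_{t,t}}(Y)}\le\frac C{p_t}\Big(\sum_jp_j\|\theta_{j,t}\|^2\Big)^2 .$$

For $x\ge0$, $q>0$ and real $u$, comparison with $\sqrt{(q+u)^+}$ gives
$$(\sqrt x-\sqrt q)^2\le2|x-q-u|+2u^2/q.$$
Take $x$ and $q$ to be the densities of $P_n$ and $\alpha_n$. Take $u=0$ for $n<t$, and take $u$ to be the density of $\nu_t$ for $n=t$. Integrating and summing proves the Hellinger bound. ∎

### Proof of Lemma 3

Projecting $v$ onto the cube in the norm $\|\cdot\|_\Gamma$ does not increase its error. After projection, the loss is at most $4d\|\Gamma\|b^2$.

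The model $Q_\mu^{\otimes k}$ has constant Fisher information $kF$. The prior with density $\prod_jb^{-1}\cos^2(\pi\mu_j/2b)$ on the cube has Fisher information $\pi^2b^{-2}I$. The van Trees inequality [16] states that, under this model and prior, every estimator satisfies
$$E(v-\mu)(v-\mu)^\top\succeq(kF+\pi^2b^{-2}I)^{-1}.$$
Finally, the total variation distance between $P_\mu^{\otimes k}$ and $Q_\mu^{\otimes k}$ is at most $\sqrt{k\delta}$. ∎

### Proof of Theorem 1

*Upper bound.* Put
$$Z_i=A^{-N_i}(w_{i,N_i}-m_{N_i})=\eta\sum_{j=1}^{N_i}A^{-j}(z_{i,j}-H\mu).$$
These stopped martingales are independent and centered, with uniformly bounded fourth moments. The event $\{N_i\ge j\}$ is independent of $z_{i,j}$, so
$$EZ_iZ_i^\top=\eta^2\sum_jP(N_i\ge j)A^{-j}\Omega A^{-j}=\sum_nP(N_i=n)A^{-n}\Sigma_nA^{-n}.$$
Thus $\bar Z=k^{-1/2}\sum_iZ_i$ has covariance $W+O(1/k)$ and a bounded fourth moment.

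Rule (5) satisfies $\sqrt k(v-\mu)=\hat U^{-1}\bar Z$, where $\hat U=k^{-1}\sum_i(A^{-N_i}-I)$. We have $\hat U\succeq A^{-1}-I\succ0$ and $E\|\hat U-U\|^2=O(1/k)$. So $\hat U^{-1}\to U^{-1}$ in $L^4$. Cauchy–Schwarz gives $kE\|v-\mu\|_\Gamma^2\to\operatorname{tr}(\Gamma V)$, uniformly over $\mu$ and the stopping rules.

*Lower bound.* Set $B_n=\Sigma_nA^{-n}W^{-1}U$ and $e_n=B_n\mu-m_n$. Then
$$\sum_np_nA^{-n}e_n=(WW^{-1}U-U)\mu=0,\qquad F=UW^{-1}U=V^{-1}.$$
Fix $\rho>0$ and let $b=\rho/\sqrt k$. For $\mu\in[-b,b]^d$, every $\theta_{j,n}$ is $O(k^{-1/2})$. Since $\sum_{j>n}p_j\ge p_t$ for $n<t$, Lemma 2 applies with $\varepsilon=O(k^{-1/2})$. For large $k$, the resulting stopping rules have profile $p$, and $\delta=O(k^{-2})$. Lemma 3 gives
$$\liminf_k\ k\inf_v\sup E\|v-\mu\|_\Gamma^2\ge\operatorname{tr}\big[\Gamma(V^{-1}+\pi^2\rho^{-2}I)^{-1}\big].$$
Let $\rho\to\infty$. ∎

### Proof of Theorem 2

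Write $K=(1+R)^2/(4R)$, so that $1\le K\le R$. By (7), $M=O(\log k)$ and $R\le k^{1-c_2}$ for some $c_2>0$ and all large $k$.

*Upper bound on $\mathcal C(0,s)$.* We may assume that the stationary variance is exactly $s^2$. The martingale $u_n(w_n-\mu)$ starts with second moment $s^2$. Its $n$th increment has conditional second moment $s^2(u_n^2-u_{n-1}^2)$. Hence $Z_i=u_{N_i}(w_{i,N_i}-\mu)$ satisfies
$$EZ_i=0,\qquad E\|Z_i\|^2=s^2Eu_{N_i}^2.$$
Put $S=\sum_iu_{N_i}\ge k$, $S_1=ES$ and $S_2=\sum_iEu_{N_i}^2$. The error of WP-SGD is $\sum_iZ_i/S$. From $(u_n-1)(R-u_n)\ge0$ we get the Kantorovich bound
$$S_2\le(1+R)S_1-kR\le KS_1^2/k.$$

Fix $0<\varepsilon<1/2$, and let $\mathcal B=\{S<(1-2\varepsilon)S_1\}$. The complement of $\mathcal B$ contributes at most $s^2K/(k(1-2\varepsilon)^2)$ to the mean squared error.

Once $R\le\varepsilon k$, the event $\mathcal B$ implies
$$\mathcal B_i=\Big\{\sum_{j\ne i}(u_{N_j}-Eu_{N_j})<-\varepsilon S_1\Big\},$$
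which is independent of $Z_i$. Chernoff's method, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives
$$P(\mathcal B_i)\le e^{-\varepsilon^2S_1^2/(2S_2)}\le e^{-\varepsilon^2k/(2K)}.$$
Since $\|v-\mu\|^2\le k^{-1}\sum_i\|Z_i\|^2$, the event $\mathcal B$ contributes at most $s^2R^2e^{-\varepsilon^2k/(2K)}=o(1/k)$. Let $\varepsilon\to0$.

*Lower bound on $\mathcal G(s)$.* Scale so that $s=1$. Define two distributions on $\{0,\dots,M\}$ by
$$p^*_0=\frac R{1+R},\quad p^*_M=\frac1{1+R};\qquad g_n=(1-r)r^n\ \ (n<M),\quad g_M=r^M.$$
Let $p=(1-\kappa)p^*+\kappa g$ with $\kappa=(\log k)^{-2}$. The first component makes the Kantorovich bound tight. The second keeps enough nodes running for Lemma 2 to apply.

Under $p^*$, the first two moments of $u_N$ are $2R/(1+R)$ and $R$. Under $g$, they are $1+(1-r)M$ and $R+r(R-1)$. Denote the moments under $p$ by $U_1$ and $U_2$. For large $k$,
$$U_1\le3,\qquad R\le U_2\le2R,\qquad U_1^2/U_2=(1+o(1))/K.$$
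Set $B_n=u_nU_1/U_2\in[0,3]$ and $e_n=(B_n-1)\mu$. Then $\sum_np_nu_ne_n=0$ and $F=U_1^2/U_2$.

Fix $\rho>0$, and let $|\mu|\le b=\rho/\sqrt{kF}=O(\sqrt{R/k})$. We have $|\theta_{j,n}|\le2br^{n-j}$. Therefore, for $n<M$,
$$\sum_{j\le n}p_j|\theta_{j,n}|\le6br^n,\qquad\sum_{j>n}p_j\ge\kappa r^{n+1}.$$
Lemma 2 applies with $\varepsilon=6b/(\kappa r)$, which is at most a fixed negative power of $k$. Moreover, $\sum_jp_j\theta_{j,M}^2\le8b^2/R$ and $p_M\ge1/(2R)$. Hence
$$k\delta=o(1)+O(kb^4/R)=o(1)+O(R/k)=o(1).$$
Lemma 3 bounds the minimax error below by
$$\frac1{kF}\Big(\frac1{1+\pi^2/\rho^2}-o(1)\Big).$$
Let $k\to\infty$ and then $\rho\to\infty$. ∎

### Two lemmas for Theorem 3

Take $s=1$ and $\sigma=\sqrt{1-r^2}$. For $a>0$, let $\omega_a(x,\cdot)$ be the density of $\mathcal N(rx+(1-r)a,\sigma^2)$. This is the SGD kernel when $\mu=a$. For $y>0$, define
$$\psi_0(y)=\phi(y-a)-\phi(y+a),\qquad 
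\psi_{n+1}(y)=\int_0^\infty\psi_n(x)\big[\omega_a(x,y)-\omega_a(x,-y)\big]dx .$$
These functions are positive. Put $q_n(a)=\int_0^\infty\psi_n$.

**Lemma 4.** Assume (7) with $\gamma>1$. Equation (8) has a unique positive root. If $0<a<ra_\gamma$, then $kq_M(a)\to0$. If $a>a_\gamma$, then $kq_M(a)\ge k^{c_3}$ for some $c_3>0$ and all large $k$.

*Proof.* Put $h=\log(1/r)$. Embed the chain as $w_n=a+Y_{nh}$, where
$$Y_\tau=e^{-\tau}\big(Y_0+B(e^{2\tau}-1)\big)$$
is an Ornstein–Uhlenbeck process and $B$ is Brownian motion.

Given $w_0=x>0$, we have $w_1=r(x_0+B(r^{-2}-1))$ with $x_0=x-a+a/r>0$. By the reflection principle, $\omega_a(x,y)-\omega_a(x,-y)$ is the density of $w_1$ on the event that $x_0+B$ stays positive. This event says that $Y_\tau>-ae^{h-\tau}$ on $[0,h]$. The barrier lies between $-a/r$ and $-a$.

Let $\zeta_b$ be the first time that $Y$ hits $-b$, and let $P_y$ be the law with $Y_0=y$. The Markov property gives
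$$\int_0^\infty\psi_0(x)P_{x-a}(\zeta_a>Mh)\,dx\le q_M(a)\le\int_0^\infty\psi_0(x)P_{x-a}(\zeta_{a/r}>Mh)\,dx.\tag{10}$$

For $0<\nu<1$, define
$$g_\nu(y)=\int_0^\infty\big(1-e^{-xy-x^2/2}\big)x^{-1-\nu}dx .$$
This function is jointly continuous in $(\nu,y)$. It is strictly increasing and concave in $y$, and $g_\nu(0)>0$. So it has exactly one zero, which is negative. For $\nu=1/\gamma$, that zero is $-a_\gamma$.

A change of variable gives
$$e^{\nu\tau}g_\nu(Y_\tau)=\int_0^\infty\big(1-\exp(-xe^\tau Y_\tau-x^2e^{2\tau}/2)\big)x^{-1-\nu}dx .$$
Under $P_y$, the bracket is a martingale whose expected absolute value is $O(\min\{x,1\})$ for fixed $y,\tau$. By Fubini's theorem, $e^{\nu\tau}g_\nu(Y_\tau)$ is a martingale.

Suppose $b=a/r<a_\gamma$. By continuity, choose $\nu\in(1/\gamma,1)$ with $g_\nu(-b)>0$. For $y>-b$, optional stopping at $\zeta_b\wedge Mh$ gives
$$g_\nu(y)\ge R^\nu g_\nu(-b)\,P_y(\zeta_b>Mh).$$
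By concavity, $g_\nu^+$ grows at most linearly. So (10) yields $q_M(a)=O(R^{-\nu})=o(1/k)$.

Suppose instead that $a>a_\gamma$. Choose $\nu<1/\gamma$ with $g_\nu(-a)<0$. For $y\in[0,1]$ and any $m>1$, optional stopping and Hölder's inequality give
$$0<g_\nu(0)\le R^\nu E_y\big[g_\nu^+(Y_{Mh});\ \zeta_a>Mh\big]\le C_mR^\nu P_y(\zeta_a>Mh)^{1-1/m},$$
where $C_m$ does not depend on $M$ or $y$. Choose $m$ so that $\nu m/(m-1)<1/\gamma$, and apply (10) and (7). ∎

**Lemma 5.** Let $f:\mathbb R\to[-1,1]$ be nondecreasing, and let $\xi\sim\mathcal N(0,1)$. If $\delta>0$ and $0<\theta\le(1-e^{-\delta/2})/2$, then
$$Ee^{-\theta f(\xi+\delta)}\le e^{-\theta Ef(\xi)}.$$

*Proof.* The bound $1-\Phi(x)\le e^{-x^2/2}/2$ for $x\ge0$, together with symmetry, gives $\phi\ge\Phi(1-\Phi)/2$. So $\log(\Phi/(1-\Phi))$ has derivative at least $1/2$. With $P=\Phi(z-\delta)$ and $P'=\Phi(z)$, it follows that
$$P'-P=P'(1-P)-P(1-P')\ge(1-e^{-\delta/2})P(1-P).$$
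Let $X=f(\xi+\delta)$, and let $X'$ be an independent copy. Since $|X-X'|\le2$,
$$\theta\operatorname{Var}X\le\theta E|X-X'|=2\theta\int P(1-P)\,df(z)\le\int(P'-P)\,df(z)=EX-Ef(\xi).$$
Finally, $|\theta(X-EX)|\le1$, and $e^x\le1+x+x^2$ for $|x|\le1$. Hence $Ee^{-\theta X}\le\exp(-\theta EX+\theta^2\operatorname{Var}X)$. ∎

### Proof of Theorem 3

*Lower bound.* Let $\mu=a$ with $0<a<ra_\gamma$. At step $0$, continue with probability
$$\big(1-\phi(w_0+a)/\phi(w_0-a)\big)^+.$$
At step $n$ with $1\le n<M$, continue with probability
$$\big(1-\omega_a(w_{n-1},-w_n)/\omega_a(w_{n-1},w_n)\big)^+.$$
The nodes that continue from step $n$ have density $\psi_n$. Those that stop at step $0$ have density $\min\{\phi(y-a),\phi(y+a)\}$. Those that stop at a step $1\le n<M$ have density
$$\int_0^\infty\psi_{n-1}(x)\min\{\omega_a(x,y),\omega_a(x,-y)\}\,dx .$$
All these stopped densities are even in $y$. At step $M$, the density is the same even expression plus $\psi_M$.

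For $\mu=-a$, use the mirror image of this rule. The two report laws are then at total variation distance $q_M(a)$. By (9) and Lemma 4, the minimax error is at least $a^2(1-o(1))$. Let $a\uparrow ra_\gamma$.

*Upper bound.* Use Algorithm 2 with $a>a_\gamma$. By induction, each $f_T$ is odd, nondecreasing, bounded by one in absolute value, and positive on $(0,\infty)$. Monotonicity gives
$$f_{T+1}(x)\le Ef_T(rx+(1-r)a+\sigma\xi)\quad\text{for all }x.\tag{11}$$
By oddness, $\int_0^\infty\psi_nf_{M-n}$ does not depend on $n$. Comparing $n=0$ with $n=M$ gives $Ef_M(a+\xi)=q_M(a)$.

Fix $\varepsilon>0$, and put
$$X_n=w_n-\mu+a+\varepsilon,\qquad \delta=(1-r)\varepsilon/\sigma\le\varepsilon,\qquad \theta=(1-e^{-\delta/2})/2.$$
Then $X_{n+1}=rX_n+(1-r)a+\sigma(\xi_{n+1}+\delta)$ with standard normal $\xi_{n+1}$. By Lemma 5 and (11), the process $\exp(-\theta f_{M-n}(X_n))$ is a supermartingale. By Lemma 5 again, its initial mean is at most $e^{-\theta q_M(a)}$.

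Optional stopping, independence and Markov's inequality now give
$$P\Big(\sum_if_{T_i}(w_{i,N_i}-\mu+a+\varepsilon)\le0\Big)\le e^{-\theta kq_M(a)}.$$
Together with the symmetric bound and Lemma 4, this yields
$$P(|v-\mu|>a+\varepsilon)\le2e^{-\theta k^{c_3}}.$$
The output lies between the smallest and largest reported models, so $E|v-\mu|^4\le3k(M+1)$. By Cauchy–Schwarz, $E|v-\mu|^2\le(a+\varepsilon)^2+o(1)$, uniformly over $\mu$ and the stopping rules. Let $a\downarrow a_\gamma$ and $\varepsilon\downarrow0$.

*The threshold.* For fixed $a>0$, we have $g_\nu(-a)\to-\infty$ as $\nu\uparrow1$, because the integrand behaves like $-ax^{-\nu}$ near zero. So $a_\gamma\to0$ as $\gamma\downarrow1$. The minimax error is nondecreasing in $M$, so it tends to zero whenever $\gamma\le1$. For $\gamma>1$, the lower bound is positive. ∎

### Proof of Theorem 4

*The problems.* Scale so that $s^2=2$. Let $\ell(w)=e^{-|w|}/2$ and $\ell_m(w)=\ell(w-m)$. Put
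$$\rho_j=r_j^M,\qquad q=\rho_1/\rho_2,\qquad \varepsilon=1/5,\qquad \mu_1=\varepsilon(1-\rho_2),\qquad\mu_2=\varepsilon(1-\rho_1).$$
Then $\mu_2-\mu_1=\varepsilon\Delta=s\Delta/\sqrt{50}$.

Problem $j$ has $L(w)=\frac12(x_jw-y)^2$, with the constant feature $x_j=\sqrt{(r-r_j)/\eta}$. Its label is defined by $\eta x_jy=(1-r_j)\mu_j+\xi$. Here $\xi$ is zero with probability $r_j^2$ and otherwise has density $\ell$. The minimizer is $\mu_j$, and SGD reads
$$w_{n+1}-\mu_j=r_j(w_n-\mu_j)+\xi_{n+1}.$$
This is the Laplace autoregression (see [19]). The identity of characteristic functions
$$\frac1{1+r_j^2\tau^2}\Big(r_j^2+\frac{1-r_j^2}{1+\tau^2}\Big)=\frac1{1+\tau^2}$$
shows that its $M$-step kernel $\mathcal K_j$ satisfies
$$\ell_m\mathcal K_j=\ell_{F_j(m)},\qquad F_j(m)=(1-\rho_j)\mu_j+\rho_jm.\tag{12}$$
In particular, $\ell_{\mu_j}$ is stationary. Our choice of means gives $F_1(m)=F_2(qm)$.

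*The stopping rules.* Define
$$\alpha=\tfrac12\ell+\sum_{n\ge0}\big(\ell_{q^n\mu_2}-\ell_{q^{n+1}\mu_1}\big).$$
All the shifts lie in $[0,\varepsilon]$. The distances within the pairs sum to
$$\frac{\mu_2-q\mu_1}{1-q}=\varepsilon.$$
Since $\log\ell$ is 1-Lipschitz, the series converges absolutely in $L^1$, and $|\alpha-\ell/2|\le\varepsilon e^\varepsilon\ell$. Also $e^{-\varepsilon}\le\ell_{\mu_j}/\ell\le e^\varepsilon$. With $\varepsilon=1/5$, these bounds give
$$0.2\le\alpha/\ell_{\mu_j}\le0.91 .$$
In problem $j$, stop at step $0$ with probability $\alpha(w_0)/\ell_{\mu_j}(w_0)$, and otherwise stop at step $M$.

*The reports agree.* In both problems, the reports with $N=0$ have density $\alpha$. Those with $N=M$ have density $\ell_{\mu_j}-\alpha\mathcal K_j$. By (12) and $F_1(m)=F_2(qm)$, the series telescopes:
$$\alpha\mathcal K_2-\alpha\mathcal K_1=\ell_{F_2(\mu_2)}-\ell_{F_2(q\mu_1)}=\ell_{\mu_2}-\ell_{\mu_1}.$$
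So these densities agree as well. Bound (9) gives error at least $s^2\Delta^2/200$.

*Gaussian labels.* Scale so that $s=1$. Replace $\ell$ by $\phi$, and take $\xi\sim\mathcal N(0,1-r_j^2)$. Then (12) still holds. Put
$$B=1+\sqrt{2\log2k},\qquad\varepsilon=\frac1{5(B+1)}.$$
On $[-B-1,B+1]$, the function $\log\phi$ is $(B+1)$-Lipschitz. The same bounds on the stopping probabilities therefore hold for $|w_0|\le B$. Use them there, and run to step $M$ whenever $|w_0|>B$.

The early reports still agree. The total variation distance between the two report laws is at most
$$\int_{|w|>B}|\alpha|\le\frac12\int_{|w|>B}\phi+\varepsilon\int_{|w|>B-1}|\phi'|\le e^{-(B-1)^2/2}=\frac1{2k}.$$
Bound (9) gives error at least $\varepsilon^2\Delta^2/8$, as claimed. ∎

### Proof of Theorem 5

*Upper bound.* Put $\chi=\eta\beta M$, and note that $R\le1/(1-\eta\lambda M)\le2$. Define
$$G(w)=E_z\nabla L^z(w)-E_{w'\sim D^*}E_z\nabla L^z(w').$$
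This function is $\beta$-Lipschitz and centered under $D^*$. For independent $w,w'\sim D^*$, we therefore have
$$E\|G(w)\|^2=\tfrac12E\|G(w)-G(w')\|^2\le\beta^2s^2.$$

By stationarity, the conditional mean of $w_{n+1}-\mu$ given the past is $r(w_n-\mu)-\eta G(w_n)$. So
$$Z_n=u_n(w_n-\mu)+\eta\sum_{j<n}u_{j+1}G(w_j)$$
is a centered martingale. At any time $N\le M$, the second term is bounded in norm by $\eta R\sum_{j<M}\|G(w_j)\|$. Its $L^2$ norm is thus at most $Rs\chi$. Optional stopping gives
$$\|Z_N\|_{L^2}\le\|Z_M\|_{L^2}\le Rs(1+\chi).$$
The stopped martingales of different nodes are independent and centered, and $\sum_iu_{N_i}\ge k$. Hence the output of WP-SGD satisfies
$$\|v-\mu\|_{L^2}\le\frac{Rs(1+\chi)}{\sqrt k}+Rs\chi\le2s\Big(\frac1{\sqrt k}+2\chi\Big).$$

*Lower bound.* In $\mathcal G(s)$ with $N_i=0$, the server must estimate a normal mean. So the minimax error is at least $s^2/k$.

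If $\beta>0$, put
$$\chi'=\min\{\chi,1/4\},\qquad r_1=r-\frac{\chi'}M,\qquad r_2=r-\frac{\chi'}{2M}.$$
The problems of Theorem 4 have $x_j^2\le\beta$, so they belong to $\mathcal C(\beta,s)$. Since $r_1\ge1-3/(4M)$, we have $r_1^{M-1}\ge1/4$, and
$$\Delta\ge M(r_2-r_1)r_1^{M-1}\ge\chi'/8.$$
Theorem 4 bounds the minimax error below by $s^2\chi'^2/12800$. Averaging the two lower bounds completes the proof. ∎
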